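# How Much Data Does the Information Bottleneck Need? Optimality of the Mapping Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mapping approach estimates the information bottleneck (IB) from $n$ inputs, $m$ latent samples and $l$ labels per input. It is known to be consistent as all three grow. This paper determines how large they must be for $K$ classes, an arbitrary input space, a fixed multiplier $\beta>1$ and a fixed additive accuracy:
$$n=K^{\beta+1}e^{-\Theta(\sqrt{\log K})},\qquad m=\Theta(K^\beta),\qquad l=(\log K)^{2+o(1)}.$$
The mapping estimator attains the three sizes simultaneously. The lower bounds on $n$ and $l$ hold for every estimator, and the lower bound on $m$ holds for every representation. In particular, with $(\log K)^{2-\delta}$ labels per input, no number of inputs suffices. This last result is proved by embedding Boolean formulas of nearly maximal approximate degree into the IB problem.

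**Index Terms.** Information bottleneck, mapping approach, sample complexity, repeated labels, approximate degree.

## I. Introduction

The information bottleneck (IB) [1] seeks a representation $T$ of an input $X$ that is cheap to describe and informative about a label $Y$. In applications the joint distribution is unknown and $X$ is high-dimensional, so the optimal trade-off must be estimated from data.

Chen, Wu, Xu, Zhang and Wu [2] used the mapping approach (MA) of Rose [3] to reduce this task to the minimization of one empirical loss. Their MA-IB estimator uses $n$ inputs, $m$ latent samples and $l$ independent labels for each input, and their guarantee is asymptotic. It leaves open how large these sizes must be, whether they grow with the dimension of $X$, and whether another estimator could use less data. The repeated labels are of particular concern, since most datasets have one label per input.

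Earlier work addresses related questions. Shamir, Sabato and Tishby [4] bounded the estimation error of the two information terms on finite alphabets. Yang et al. [5] gave finite-sample upper bounds for the rate-distortion function under squared error, with dimension-dependent constants. Hirche and Winter [6] approximated the whole IB curve using a number of representation values that is independent of $X$ but exponential in the number of classes $K$. For binary labels, $l$ repetitions reveal $l$ moments of the conditional label probability [7], and Hernández [8] showed that this leaves an uncertainty of order $l^{-2}$ in $I(X;Y)$. To our knowledge, matching bounds for the IB on arbitrary input spaces were not known.

In this paper, we determine all three sizes. For fixed $\beta>1$ and fixed accuracy, as $K\to\infty$, the results are as follows. Here $\delta>0$ is arbitrary.

| Resource | Sufficient for MA-IB | Necessary | Scope of the lower bound |
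|---|---|---|---|
| Inputs $n$ | $K^{\beta+1}e^{-c\sqrt{\log K}}$ | $K^{\beta+1}e^{-C\sqrt{\log K}}$ | any estimator, even with a known channel |
| Latent samples $m$ | $CK^\beta$ | $cK^\beta$ | any representation with $m$ values |
| Labels per input $l$ | $C\log^2K$ | $(\log K)^{2-\delta}$ | any estimator, for any $n$ |

Thus the required sizes do not grow with the dimension of $X$. They are governed by the number of classes and the multiplier.

The main difficulty is the lower bound on $l$. In one-dimensional problems, polynomial bias correction often improves a plug-in error of order $l^{-1/2}$ to order $l^{-1}$ [7]. One might therefore expect about $\log K$ labels to suffice. We rule this out by constructing IB problems whose value encodes the maximum of a prescribed family of linear forms, and then applying a theorem of Sherstov [9] on DNF formulas.

Section II fixes the notation, and Section III proves the upper bounds. Section IV proves the lower bounds on $m$ and $n$. Section V proves the lower bound on $l$, and Section VI concludes.

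## II. Preliminaries

A *source* is a pair $(X,Y)$, with $X$ in a standard Borel space and $Y\in[K]=\{1,\dots,K\}$. Logarithms are natural, and $h$ is the binary entropy. Fix $\beta>1$. The quantity to be estimated is
$$G=\inf_{T:\,Y\leftrightarrow X\leftrightarrow T}\ I(X;T)+\beta H(Y|T). \tag{1}$$
It differs from the optimal value of $I(X;T)-\beta I(Y;T)$ by $\beta H(Y)$, which can be estimated from $O(K)$ pairs.

Write $p_x=P_{Y|X=x}$, and let $\pi$ be the law of $p_X$. For a distribution $r$ on $[K]$, called a *decoder*, and a probability measure $Q$ on decoders, put
$$\phi_r(p)=\prod_y r(y)^{\beta p(y)},\qquad Z_Q(p)=\int\phi_r(p)\,Q(dr),$$
with $0^0=1$. The MA-IB model [2, Thm. 1] is the identity
$$G=G(\pi):=\inf_Q\ -\int\log Z_Q\,d\pi , \tag{2}$$
where $Q$ is the law of the network output $r(\cdot|Z)$. By the Gibbs variational principle, the objective (1) of a given $T$ is at least $-\int\log Z_Q\,d\pi$, with $Q$ the law of $P_{Y|T}$.

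Let $G_m(\pi)$ be the infimum in (2) over measures $Q=\frac1m\sum_{j=1}^m\delta_{r_j}$. The data consist of $n$ independent inputs, each with $l$ conditionally independent labels. If $\hat p_i$ is the empirical label distribution of the $i$th input, the MA-IB estimator is
$$\widehat G_{mnl}=G_m(\hat\pi),\qquad \hat\pi=\frac1n\sum_{i=1}^n\delta_{\hat p_i}.$$
This is the infimum of the training loss in [2], for any network class that can assign arbitrary logits to the $m$ distinct latent samples. As in [2, Thm. 2], we study the optimal value of the loss and make no claim about gradient descent.

An estimator is *$\varepsilon$-accurate* if, for every source with $K$ classes, it is within $\varepsilon$ of $G$ with probability at least $2/3$. Constants may depend on $\beta$, $\varepsilon$ and $\delta$, but not on $K$ or the source. Throughout, $K$ is sufficiently large in terms of these parameters.

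## III. Finite-Sample Analysis of the MA-IB Estimator

This section gives sufficient sample sizes, with no assumption on the source.

**Theorem 1 (Sufficient Sample Sizes).** *For every $\varepsilon>0$ there are $c,C>0$ such that, if*
$$n\ge K^{\beta+1}e^{-c\sqrt{\log K}},\qquad m\ge CK^\beta,\qquad l\ge C\log^2K,$$
*then every source satisfies $\Pr(|\widehat G_{mnl}-G|>\varepsilon)\le e^{-K}$.*

The proof treats $l$, $m$ and $n$ in turn. The last step uses Maurey's sampling method [10] after splitting $\phi_r$ at a threshold. The lower part needs fewer than $K^\beta$ decoders, and the upper part needs fewer than $K$ parameters per decoder.

*Proof.* Fix a small constant $\lambda\in(0,1/2)$. Let $\mathcal Q_\lambda$ consist of the measures supported on decoders with all entries at least $\lambda/K$. Replacing $r$ by $(1-\lambda)r+\lambda/K$ shows that restricting (2) to $\mathcal Q_\lambda$ increases the infimum by at most $2\beta\lambda$, for any $\pi$.

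*Step 1: labels.* Let $\pi_l$ be the law of $\hat p_1$. Take $Q\in\mathcal Q_\lambda$, and let $\hat p$ be the empirical distribution of $l$ draws from $p$. Convexity of $\log Z_Q$, Jensen's inequality and Hoeffding's lemma give
$$\log Z_Q(p)\le E\log Z_Q(\hat p)\le\log E Z_Q(\hat p)\le\log Z_Q(p)+\frac{\beta^2\log^2(K/\lambda)}{8l}.$$
Hence
$$|G(\pi_l)-G(\pi)|\le2\beta\lambda+\frac{\beta^2\log^2(K/\lambda)}{8l}. \tag{3}$$

*Step 2: latent samples.* Put $m_0=\lceil K^\beta\rceil$. Given $Q$, take $m_0$ uniform decoders and draw the other $m-m_0$ independently from $Q$. For fixed $p$, the uniform decoders contribute at least $1$ to $\sum_j\phi_{r_j}(p)$. The others contribute a sum $S$ of independent $[0,1]$-valued variables, with $ES=(m-m_0)Z_Q(p)$. Since $t^z\le1-(1-t)z$ for $t,z\in[0,1]$,
$$E\frac1{1+S}=\int_0^1Et^S\,dt\le\int_0^1e^{-(1-t)ES}\,dt\le\frac1{ES}.$$
Thus $E\log\frac m{1+S}\le\log\frac m{m-m_0}-\log Z_Q(p)$. Integrating over $p$ gives, for every law $\pi'$,
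$$0\le G_m(\pi')-G(\pi')\le\log\frac m{m-m_0}. \tag{4}$$

*Step 3: inputs.* Put $a=\lambda K^{-\beta}$ and $f_Q=-\log(a+Z_Q)$. We have $(a+Z_Q)/(1+\lambda)=Z_{Q'}$, where $Q'$ mixes $Q$ with the uniform decoder. Therefore, for every $\pi'$,
$$\Big|\inf_{Q\in\mathcal Q_\lambda}\int f_Q\,d\pi'-G(\pi')\Big|\le2\beta\lambda. \tag{5}$$

Set $\Delta=\frac12\sqrt{\lambda\log K}$ and $\theta=e^{-\Delta}$. For a decoder $r\ge\lambda/K$, obtain $r'$ by rounding each entry up to an integer power of $e^{-\lambda}$. Let $r''=\max(r',e^\Delta/K)$ entrywise. These vectors need not sum to one, but their entries lie in $(0,1]$, and we define $\phi$ for them by the same formula. At most $2\theta K$ entries of $r''$ exceed $e^\Delta/K$.

Suppose $\phi_{r''}(p)>\theta$, and let $u$ be the $p$-mass of the entries where $r''>r'$. Then $\theta<(e^\Delta/K)^{\beta u}$, so $\beta u\le\Delta/(\log K-\Delta)$. Each of these entries was multiplied by at most $e^\Delta/\lambda$. Hence
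$$\log\frac{\phi_{r''}(p)}{\phi_{r'}(p)}\le\frac{\Delta(\Delta+\log(1/\lambda))}{\log K-\Delta}\le\lambda .$$
Considering the cases $\phi_{r''}\le\theta$ and $\phi_{r''}>\theta$ separately, we obtain at every $p$
$$\phi_r\le\min(\phi_{r'},\theta)+(\phi_{r''}-\theta)_+\le e^{(\beta+1)\lambda}\phi_r. \tag{6}$$

Let $m_2=\lceil K^\beta/\lambda^3\rceil$ and $m_1=\lceil\theta m_2\rceil$. Let $\mathcal F$ be the family of all functions $-\log(a+\widetilde Z)$, where
$$\widetilde Z=\frac1{m_1}\sum_{j=1}^{m_1}\min(\phi_{r_j'},\theta)+\frac1{m_2}\sum_{j=m_1+1}^{m_1+m_2}(\phi_{r_j''}-\theta)_+$$
and the $r_j\ge\lambda/K$ are decoders. Counting the rounded vectors gives
$$\log|\mathcal F|=O\big((m_1K+m_2\theta K)\log K\big)=O(\theta K^{\beta+1}\log K).$$

If the $r_j$ are drawn independently from $Q\in\mathcal Q_\lambda$, then $\widetilde Z(p)$ has variance at most $\bar Z/m_2$, where $\bar Z$ is its mean. The inequality $|\log x-\log y|\le|x-y|/\sqrt{xy}$ yields
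$$E|\log(a+\widetilde Z)-\log(a+\bar Z)|\le(am_2)^{-1/2}\le\lambda.$$
Together with (6), this shows that for every $Q\in\mathcal Q_\lambda$ and every law $\pi'$, some $f\in\mathcal F$ satisfies $\|f-f_Q\|_{L^1(\pi')}\le(\beta+2)\lambda$.

The family $\mathcal F$ does not depend on the data, and its members are bounded by $O(\log K)$. If $n\ge K^{\beta+1}e^{-\Delta/2}$, Hoeffding's inequality and a union bound give $\max_{f\in\mathcal F}|\int f\,d(\hat\pi-\pi_l)|\le\lambda$ with probability at least $1-e^{-K}$. On this event, the choice $\pi'=(\hat\pi+\pi_l)/2$ gives
$$\sup_{Q\in\mathcal Q_\lambda}\Big|\int f_Q\,d(\hat\pi-\pi_l)\Big|\le(2\beta+5)\lambda .$$
By (5), $|G(\hat\pi)-G(\pi_l)|\le(6\beta+5)\lambda$. Combine this with (3) and with (4) at $\hat\pi$. Choosing $\lambda$ small and then $C$ large completes the proof. ∎

*Remark 1.* The bounds in Steps 1 and 3 are uniform in $Q$. Hence the trained decoders, after smoothing and adding the uniform decoder, are nearly optimal for the population problem (2).

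## IV. Lower Bounds on the Latent and Input Sample Sizes

This section shows that the sizes $m$ and $n$ in Theorem 1 are necessary. Both proofs use a code whose words cannot be clustered profitably.

### A. An Incompressible Code

**Lemma 1.** *There are an integer $k$ and a constant $C_0\ge1$, depending only on $\beta$, with the following property. Let $q$ be a large power of two, $b\in[\frac{1+\beta}2,\beta]$ and $M\le q^b$. There is a set $\mathcal C\subset[q]^k$ of $M$ words such that, for all distributions $r_1,\dots,r_k$ on $[q]$, the function $u(w)=\prod_jr_j(w_j)^{b/k}$ satisfies:*

1. *$\sum_{w\in\mathcal C}u(w)\le C_0$.*
2. *For every $\eta>0$, one can delete at most $A(\eta)$ words so that the remaining sum is at most $\eta+C_0Mq^{-b}$. The number $A(\eta)$ depends only on $\eta$ and $\beta$.*

*Proof.* Put $a=(3+\beta)/4$ and $\tau=2\beta+2$, and choose $k$ with $k(1-1/a)\ge\tau$. Draw $M$ independent uniform words. They are distinct with probability $1-o(1)$.

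A *box of type* $i\in\{0,\dots,\log_2q\}^k$ is a set $\prod_jS_j$ with $|S_j|=2^{i_j}$. Let $s=2^{(i_1+\dots+i_k)/k}$. We claim that, with probability $1-o(1)$, every box contains at most
$$C\big(s^a\log(2s)+M(s/q)^\tau\big) \tag{7}$$
words.

Fix a type, and enlarge each box by dropping the constraints with $|S_j|>s^a$. At least $k(1-1/a)\ge\tau$ constraints remain, and their sizes have geometric mean at most $s$. There are at most $q^{ks^a}$ enlarged boxes. Each contains a binomial number of words with mean at most $\mu=M(s/q)^\tau$. For $t\ge\mu$, this number reaches $t$ with probability at most $(e\mu/t)^t$.

If $s\le\sqrt q$, then $\mu\le1/q$, and we take $t=(k+1)s^a$. Otherwise $\log q\le2\log s$, and we take $t=e^2\mu+(k+1)s^a\log q$. In both cases the probability is at most $q^{-(k+1)s^a}$. A union bound over boxes and types proves the claim.

Now fix $r_1,\dots,r_k$. Give the symbol $y$ in coordinate $j$ the level
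$$\min\{\lceil\log_2(1/r_j(y))\rceil,\ \log_2q\}.$$
At most $2^{i_j}$ symbols have level $i_j$, and each has probability at most $2^{1-i_j}$. By (7), the words with level vector $i$ contribute at most
$$2^\beta C\big(s^{a-b}\log(2s)+Mq^{-b}(s/q)^{\tau-b}\big)$$
to the sum. Since $b-a\ge(\beta-1)/4$, the first term decays geometrically in $\sum_ji_j$. The second decays geometrically in $\sum_j(\log_2q-i_j)$. Summing over $i$ proves part 1.

For part 2, choose $s_0$ so that the first terms with $s>s_0$ sum to at most $\eta$. Delete the words with $s\le s_0$. By (7), their number is bounded in terms of $s_0$ and $\beta$. ∎

For a random word $W\in\mathcal C$, take $r_j$ to be the law of $W_j$. Part 1 and Jensen's inequality give
$$H(W)-\frac bk\sum_jH(W_j)=E\log\frac{u(W)}{P_W(W)}\le\log C_0. \tag{8}$$
In the rest of this section, $q$ is the largest power of two with $(k+1)q\le K$.

### B. Latent Samples

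**Theorem 2 (Necessary Number of Latent Samples).** *For every $\varepsilon>0$ there is $c>0$ such that some source with $K$ classes satisfies $-\int\log Z_Q\,d\pi>G+\varepsilon$ for every $Q$ supported on at most $cK^\beta$ decoders. In particular, every representation with at most $cK^\beta$ values is more than $\varepsilon$ from optimal.*

*Proof.* Fix a small $\eta>0$. Apply Lemma 1 with $b=\beta$, and with $M$ the largest even integer not exceeding $\eta q^\beta/C_0$. Let $X$ be uniform on $\mathcal C$, and let $Y=(J,X_J)$ with $J$ independent and uniform on $[k]$. The choice $T=X$ gives $G\le\log M+\beta\log k$.

For a decoder $r$, let $r_j$ be its conditional distribution given $J=j$, chosen arbitrarily if undefined. Then $\phi_r(p_w)\le u(w)$. Suppose $Q$ is supported on at most $M/(2A(\eta))$ decoders, a number of order $K^\beta$. Some set of $M/2$ words contains all the words deleted for these decoders. The sum of $Z_Q(p_w)$ is at most $C_0$ on this set and at most $2\eta$ on its complement. Jensen's inequality on each half gives
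$$-\frac1M\sum_w\log Z_Q(p_w)\ge\log M-\tfrac12\log(8C_0\eta).$$
This exceeds $G+\varepsilon$ when $\eta$ is small. ∎

### C. Inputs

**Theorem 3 (Necessary Number of Inputs).** *For every $\varepsilon>0$ there is $C$ such that no estimator with $n\le K^{\beta+1}e^{-C\sqrt{\log K}}$ inputs is $\varepsilon$-accurate, even if it is given $P_{Y|X}$.*

The proof reduces entropy estimation on nearly $K^{\beta+1}$ symbols to the estimation of $G$. It then applies the moment-matching and Poissonization method of [11], [12].

*Proof.* Let $L=\sqrt{\log K}$, $v=A/L$ and $b=\beta-v$, where $A$ is a large constant. Take the code of Lemma 1 with $M=\lfloor q^b\rfloor$. The input is $X=(W,B)\in\mathcal C\times[q]$. The label is $(0,B)$ with probability $v/\beta$, and $(j,W_j)$ with probability $b/(k\beta)$ for each $j\in[k]$.

Let $H_0$ be the entropy of the first coordinate of the label. The objective (1), minus $\beta H_0$, equals
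$$H(W,B)+\Big[\frac bk\sum_jH(W_j|T)-H(W|T)\Big]+vH(B|T)-H(B|W,T).$$
By (8), the bracket is at least $-\log C_0$. Since $v\le1$, the last two terms sum to at least $-(1-v)H(B|W)$. Comparing with the choice $T=W$, we obtain for every input distribution
$$-\log C_0\le G-\beta H_0-H(W)-vH(B|W)\le0. \tag{9}$$

We next construct two random input distributions. Put $d=\lceil2\log_2(Mq)\rceil=O(L^2)$. No polynomial $P$ of degree at most $d$ is within $L/8$ of $\log$ on $[1,e^L]$. Indeed, such a $P$ would satisfy $|P|\le2L$ and $P(e^{L/2})-P(1)\ge L/4$, contradicting Markov's inequality $|P'|\le4Ld^2/(e^L-1)$. By duality, there are random variables $\Xi_0,\Xi_1\in[1,e^L]$ with the same first $d$ moments and
$$E\log\Xi_1-E\log\Xi_0\ge L/4.$$

For $i\in\{0,1\}$, define $U_i$ by $\Pr(U_i\in du)=u^{-1}\Pr(\Xi_i\in du)$ for $u\ge1$, with the remaining mass at zero. Then $EU_i=1$ and $E[U_i\log U_i]=E\log\Xi_i$, and the first $d$ moments of $U_0$ and $U_1$ agree.

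Under hypothesis $i$, draw independent copies $U_{wy}$ of $U_i$ and let $P_X(w,y)\propto U_{wy}$. Since $e^L=q^{o(1)}$, Hoeffding's inequality shows that, with probability $1-o(1)$, the averages of $U_{wy}$ and $U_{wy}\log U_{wy}$ over $y$ are within $q^{-1/4}$ of their means for all $w$. On this event,
$$H(W)=\log M+o(1),\qquad H(B|W)=\log q-E\log\Xi_i+o(1).$$
By (9), the values of $G$ under the two hypotheses then lie in fixed intervals at distance at least $A/4-\log C_0-o(1)$. Choose $A$ so that this exceeds $2\varepsilon$.

Suppose we observe conditionally independent counts $N_{wy}\sim\mathrm{Poisson}(\tau U_{wy})$, with $\tau=e^{-L}/2$. With probability $1-o(1)$, their total is at least
$$\tau Mq/2\ge K^{\beta+1}e^{-CL}\ge n.$$
Listing the counted symbols in random order then supplies $n$ independent inputs from $P_X$, and their labels can be simulated.

Expanding the Poisson probabilities in powers of $U_i$ bounds the total variation distance between the two laws of one count by
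$$\frac12\sum_{j>d}\frac{(2\tau)^j|EU_1^j-EU_0^j|}{j!}\le\frac12\sum_{j>d}\frac1{j!}\le2^{-d}.$$
For all counts together, the distance is at most $Mq2^{-d}=o(1)$. An $\varepsilon$-accurate estimator would distinguish the hypotheses with probability $2/3-o(1)$, which is impossible. ∎

*Remark 2.* When the channel is known, $O(K)$ inputs suffice to estimate $I(X;Y)$. The IB value at any fixed $\beta>1$ is therefore polynomially harder to estimate than the mutual information. Moreover, the IB curve determines $G-\beta H(Y)$ for every $\beta$. Hence no sample size polynomial in $K$ suffices to estimate the whole curve uniformly to constant accuracy.

## V. Lower Bound on the Number of Labels per Input

This section shows that more inputs cannot replace repeated labels.

**Theorem 4 (Necessary Number of Labels).** *Let $\varepsilon,\delta>0$ and $l\le(\log K)^{2-\delta}$. There are two sources with $K$ classes under which the $l$ labels of a random input have exactly the same joint law, but whose IB values differ by more than $3\varepsilon$. No estimator with $l$ labels per input is $\varepsilon$-accurate, for any $n$.*

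The proof has three parts. We first solve exactly an entropy minimization problem whose solution selects one of many alternatives. We then let the alternatives be the terms of a DNF formula. Finally, we amplify the resulting gap by taking independent copies.

### A. An Exactly Solvable Selection Problem

Let $k\ge22$ be even and $\Sigma=\mathbb F_2^d$. These parameters are unrelated to those of Section IV. An axis-parallel line in $\Sigma^k$ is written
$$V=(I,(W_j)_{j\ne I}),$$
where $I$ is its direction and the $W_j$ are its fixed coordinates. For a point $w\in\Sigma^k$, let $\nu_w$ be uniform on the $k$ lines through $w$.

We use two kinds of channels with input $V$. The first outputs $B=(J,W_J)$, with $J$ uniform on $[k]\setminus\{I\}$.

The second is defined for each polynomial $g:\Sigma\to\mathbb F_2$ of degree less than $k$. Every monomial of $g(w_1+\dots+w_k)$ omits at least one of the vectors $w_i$. We may therefore fix a decomposition
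$$g(w_1+\dots+w_k)=\sum_{i=1}^kg_i\big((w_j)_{j\ne i}\big).$$
This decomposition, and the low-degree encoding used in the next subsection, come from work on simultaneous messages and private information retrieval [13], [14]. The channel draws a uniform even-weight vector $\xi\in\mathbb F_2^k$ and outputs
$$R_g=\big(\xi,\ \xi_I+g_I((W_j)_{j\ne I})\big).$$

**Lemma 2.** *There are constants $\eta\in(0,1]$, $\kappa>0$ and $\psi_0$, depending only on $k$, with the following property. For a distribution $\theta$ on polynomials of degree less than $k$ and a law $\nu$ of $V$, put*
$$\Psi_\theta(\nu)=kH_\nu(B)-H_\nu(V)+\eta\sum_g\theta(g)H_\nu(R_g).$$
*Then*
$$\min_\nu\Psi_\theta(\nu)=\psi_0-\kappa\max_{t\in\Sigma}E_{g\sim\theta}(-1)^{g(t)}. \tag{10}$$
*The minimum is attained at every $\nu_w$ for which $w_1+\dots+w_k$ is a maximizing $t$.*

*Proof.* Let $\alpha$ be the law of $I$, let $u$ be uniform on $[k]$, and put
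$$\mathcal E(\nu)=kH_\nu(B)-H_\nu(V)-(k-1)\log k.$$
Note that $\mathcal E(\nu_w)=0$. Subadditivity gives
$$H(V)\le H(I)+(k-1)H(W_J|I,J)\le H(I)+(k-1)H(W_J|J),$$
so $\mathcal E(\nu)\ge D(\alpha\|u)-kD(P_J\|u)+H(W_J|J)$.

Let $\varphi(x)=x\log x-x+1$. The ratio $\varphi(x)/(x-1)^2=\int_0^1\frac{1-t}{1+t(x-1)}\,dt$ is decreasing, and $\varphi(k)\ge2k$. Since $P_J(j)=(1-\alpha_j)/(k-1)$, bounding relative entropy by the $\chi^2$-divergence gives
$$D(P_J\|u)\le\frac1k\sum_j\frac{(k\alpha_j-1)^2}{(k-1)^2}\le\frac1k\sum_j\frac{\varphi(k\alpha_j)}{\varphi(k)}\le\frac{D(\alpha\|u)}{2k}.$$
Consequently,
$$\mathcal E(\nu)\ge\tfrac12D(\alpha\|u)+H(W_J|J). \tag{11}$$

Next consider a law supported on the lines through one point $w$, with direction law $\alpha'$. Let $e=g(w_1+\dots+w_k)$. The entropy of $R_g$ under this law is
$$F_e(\alpha')=(k-1)\log2+E\,h\Big(\sum_i\alpha_i'z_i\Big),$$
where $z$ is uniform on the vectors in $\{0,1\}^k$ of parity $e$. The function $F_e$ is bounded and symmetric. It is smooth near $u$, because constant vectors $z$ contribute zero identically. By symmetry, its derivative along the simplex vanishes at $u$. Hence, for all $\alpha'$,
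$$F_e(\alpha')\ge F_e(u)-C_k\|\alpha'-u\|_1^2. \tag{12}$$
Since $k$ is even,
$$F_1(u)-F_0(u)=2^{2-k}\sum_{j=0}^k(-1)^j\binom kj\frac jk\log\frac jk>0. \tag{13}$$
The sum is positive because it is a $k$th finite difference of $x\log x$, whose $k$th derivative is positive on $(0,1)$.

Now let $\nu$ be arbitrary. Let $w_j$ be a most likely value of $W_J$ given $J=j$, chosen arbitrarily if $P_J(j)=0$. The probability $\rho$ that the line $V$ misses $w=(w_1,\dots,w_k)$ satisfies
$$\rho\le(k-1)\Pr(W_J\ne w_J)\le kH(W_J|J). \tag{14}$$
Let $\alpha'$ be the law of $I$ given that $V$ passes through $w$, with $\alpha'=\alpha$ if $\rho=1$. Then $\|\alpha'-\alpha\|_1\le2\rho$, and Pinsker's inequality gives $\|\alpha'-u\|_1^2\le8\rho+4D(\alpha\|u)$.

Put $t=w_1+\dots+w_k$. Concavity of entropy, together with (11), (12) and (14), shows that for every $g$,
$$H_\nu(R_g)\ge(1-\rho)F_{g(t)}(\alpha')\ge F_{g(t)}(u)-C_k'\,\mathcal E(\nu),$$
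where $C_k'\ge1$ depends only on $k$. With $\eta=1/C_k'$, it follows that
$$\Psi_\theta(\nu)\ge(k-1)\log k+\eta\sum_g\theta(g)F_{g(t)}(u)=\Psi_\theta(\nu_w).$$
This proves (10) with $\kappa=\eta(F_1(u)-F_0(u))/2$, which is positive by (13). ∎

### B. Embedding a DNF Formula

We use the following result of Sherstov [9, Thm. 1.2].

> For every constant $\delta_0>0$ and every $N$, there is a function $f:\{\pm1\}^N\to\{0,1\}$, computed by a DNF formula of size $N^{O(1)}$ and width $O(1)$, such that every real polynomial approximating $f$ pointwise within $\frac12-\frac1N$ has degree $\Omega(N^{1-\delta_0})$.

Jayaram et al. [15] wrote these formulas as maxima of linear forms to prove lower bounds for vector embeddings. We use the same representation here.

Fix a small $\delta_0$, and let $N$ be a large power of two. By linear programming duality, there are distributions $\mu_0,\mu_1$ on $\{\pm1\}^N$ that agree on the expectations of all polynomials of degree at most $cN^{1-\delta_0}$, and satisfy $E_{\mu_1}f-E_{\mu_0}f\ge1-2/N$.

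By repeating literals, assume that every term has exactly $v\ge2$ literals, where $v=O(1)$. Write the $e$th literal of term $t$ as the condition $a_{t,e}x_{i(t,e)}=1$, with $a_{t,e}\in\{\pm1\}$. Put
$$\ell_t(x)=\frac1v\sum_{e=1}^va_{t,e}x_{i(t,e)},\qquad\Phi(x)=\max\{0,\max_t\ell_t(x)\}.$$
Then $\Phi=1$ where $f=1$, and $0\le\Phi\le1-2/v$ where $f=0$. Hence, for large $N$,
$$E_{\mu_1}\Phi-E_{\mu_0}\Phi\ge2/v-4/N\ge1/v. \tag{15}$$

Choose a constant $D$ such that $\lceil N^{\delta_0}\rceil^D$ is at least the number of terms. Let $d=D\lceil N^{\delta_0}\rceil$, and fix an even constant $k\ge\max(22,D+1)$.

**Lemma 3.** *There are an index set $\Omega$ with $\log|\Omega|=O(d^2)$, polynomials $(g_\omega)_{\omega\in\Omega}$ on $\Sigma$ of degree less than $k$, and distributions $\theta_x$ on $\Omega$ for $x\in\{\pm1\}^N$, such that each $\theta_x(\omega)$ is a real polynomial of degree at most two in $x$, and*
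$$\max_{t\in\Sigma}E_{\omega\sim\theta_x}(-1)^{g_\omega(t)}=\Phi(x)/\sqrt N.$$

*Proof.* Split the $d$ coordinates into $D$ equal blocks. Call $t\in\Sigma$ *valid* if it has exactly one $1$ in each block. Index the terms by the valid vectors, repeating terms if necessary.

Every $\mathbb F_2$-valued function of the valid vectors extends to a polynomial of degree at most $D$, using monomials with one variable from each block. Also, the valid vectors are the common zeros of at most $d^2$ polynomials $q_b$ of degree at most two. These are the products of two distinct variables in a block, and one plus the sum of the variables in a block.

Let $\mathsf A$ be the symmetric $N\times N$ Sylvester–Hadamard matrix, so that $\mathsf A^2=N\cdot\mathrm{Id}$. For $e\in[v]$, $j\in[N]$ and $\sigma\in\{\pm1\}$, choose $g_{e,j,\sigma}$ of degree at most $D$ with
$$(-1)^{g_{e,j,\sigma}(t)}=\sigma\,a_{t,e}\,\mathsf A_{i(t,e),j}\quad\text{for all valid }t.$$
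Let $\omega=(e,j,\sigma,\zeta)$, where $\zeta$ is a binary vector, and put $g_\omega=g_{e,j,\sigma}+\sum_b\zeta_bq_b$.

Under $\theta_x$, the variables $e$, $\zeta$ and $(j,\sigma)$ are independent. The first two are uniform, and
$$\theta_x(j,\sigma)=\frac1{4N}\Big(1+\sigma\frac{(\mathsf Ax)_j}{\sqrt N}\Big)^2 .$$
These are squared amplitudes, as in the Hadamard test of quantum computing. They sum to one because $\|\mathsf Ax\|_2^2=N^2$.

If $t$ is not valid, averaging over $\zeta$ gives $E(-1)^{g_\omega(t)}=0$. If $t$ is valid, then
$$E(-1)^{g_\omega(t)}=\frac1v\sum_ea_{t,e}\,N^{-3/2}\sum_j\mathsf A_{i(t,e),j}(\mathsf Ax)_j=\frac{\ell_t(x)}{\sqrt N}.$$
Taking the maximum over $t$ proves the lemma. ∎

### C. The Two Sources

*Proof of Theorem 4.* Put $s=\lceil d^3\sqrt N\rceil$ and $\gamma=\min\{1,(\beta-1)/k\}$. In source $i\in\{0,1\}$, the input is $X=(U,V^s)$. Here $U\sim\mu_i$, and $V^s=(V_1,\dots,V_s)$ consists of independent uniform lines, independent of $U$.

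The label consists of a tag $S$ and a message. Given $U=x$, it is drawn as follows, with the channels acting independently on the $s$ lines.

| Tag $S$ | Probability | Message |
|---|---|---|
| line | $(1-\gamma)/\beta$ | $V^s$ |
| coordinate | $\gamma k/\beta$ | $B^s$ |
| $\omega\in\Omega$ | $\gamma\eta\,\theta_x(\omega)/\beta$ | $R_{g_\omega}^s$ |
| erasure | the remainder | none |

The remainder is nonnegative, since $1-\gamma+\gamma k+\gamma\eta\le1+\gamma k\le\beta$.

*The IB values.* Let $G^{(i)}$ be the value of source $i$. For any $T$,
$$I(X;T)+\beta H(Y|T)\ge I(V^s;T|U)+\beta H(Y|T,U). \tag{16}$$
Given $U$, the tag is independent of $(V^s,T)$. The right side of (16) therefore equals $sH(V_1)+\beta H(S|U)+\gamma E\Lambda(U)$, where
$$\Lambda(x)=kH(B^s|T)-H(V^s|T)+\eta\sum_\omega\theta_x(\omega)H(R^s_{g_\omega}|T)$$
and all entropies in $\Lambda(x)$ are also conditioned on $U=x$.

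We use the single-letter reduction of [16], still conditioning on $U=x$. The channels are memoryless, so $H(B_a|B^{a-1},T)\ge H(B_a|V^{a-1},T)$, and likewise for each $R_g$. Regard $\theta_x$ as a distribution on the polynomials $g_\omega$. The chain rule and Lemmas 2 and 3 give
$$\Lambda(x)\ge\sum_{a=1}^sE\,\Psi_{\theta_x}\big(P_{V_a|V^{a-1},T,U=x}\big)\ge s\Big(\psi_0-\frac{\kappa\Phi(x)}{\sqrt N}\Big). \tag{17}$$

For the reverse bound, let $t(x)$ be a maximizer in Lemma 3. Each line $V_a$ contains exactly one point $w^{(a)}$ whose coordinates sum to $t(U)$. Take $T=(w^{(1)},\dots,w^{(s)})$. Given $(T,U)$, the lines are independent with laws $\nu_{w^{(a)}}$, so (17) holds with equality.

The slack in (16) is $I(U;T)+\beta I(U;Y|T)$. For this $T$, we have $I(U;T)\le H(t(U))\le d$. The message is independent of $U$ given $(S,T)$, so $I(U;Y|T)\le H(S)=O(d^2)$. Since also $H(S|U)=O(d^2)$,
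$$G^{(i)}=sH(V_1)+\gamma s\psi_0-\frac{\gamma\kappa s}{\sqrt N}E_{\mu_i}\Phi+O(d^2).$$
By (15),
$$G^{(0)}-G^{(1)}\ge\frac{\gamma\kappa}{v}d^3-O(d^2),$$
which tends to infinity with $N$.

*The label laws.* For fixed lines, the probability of each label is a polynomial of degree at most two in $x$. The probability of any $l$-tuple of labels given $U=x$ is thus a polynomial of degree at most $2l$. The two sources give the same law of $l$ labels whenever $2l\le cN^{1-\delta_0}$.

The logarithm of the number of possible labels is $O(sd+d^2)=O(N^{1/2+4\delta_0})$. Given $K$, let $N$ be the largest power of two with $N^{1/2+5\delta_0}\le\log K$. Then the labels fit in $[K]$, and the laws agree for
$$l\le c'(\log K)^{(1-\delta_0)/(1/2+5\delta_0)}.$$
For small $\delta_0$, the exponent exceeds $2-\delta$. This proves the first assertion.

*Estimators that see the inputs.* Let $\pi^{(i)}$ be the finitely supported law of $p_X$ in source $i$, and fix $n$. Under hypothesis $i$, form a new source with $X$ uniform on $[0,1]$. Divide the interval into $A$ equal cells, and give each cell an independent label distribution drawn from $\pi^{(i)}$.

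As $A\to\infty$, the $n$ inputs fall in distinct cells with probability tending to one. On that event, the whole dataset has the same law under both hypotheses.

For each $z\in(0,1)$, the empirical law $\pi'$ of the cell distributions satisfies $(1-z)\pi^{(i)}\le\pi'\le(1+z)\pi^{(i)}$ with probability tending to one. Since $-\log Z_Q\ge0$, identity (2) implies that the IB value of the new source converges in probability to $G^{(i)}$. An $\varepsilon$-accurate estimator would therefore distinguish the hypotheses with probability $2/3-o(1)$, a contradiction. ∎

*Remark 3.* For the MA-IB estimator, with $n$ and $m$ as in Theorem 1, the order $\log^2K$ is exact. Let $X$ be uniform on $[K-1]$, and let $Y=X$ with probability $1/\beta$ and $Y=K$ otherwise. Every $T$ has the same objective, so $G=\log(K-1)+\beta h(1/\beta)$. Let $Q$ put mass $1/2$ on $P_Y$ and spread the rest equally over the $p_x$. If $F$ is the fraction of the $l$ labels that equal $X$, then
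$$G(\pi_l)\le G+\log2-\log(K-1)\,E(1-\beta F)_+\le G+\log2-\frac{c\log K}{\sqrt l}.$$
The bias is therefore bounded only if $l=\Omega(\log^2K)$.

## VI. Conclusion

For a fixed multiplier $\beta>1$ and fixed accuracy, estimating the information bottleneck on an arbitrary input space takes $K^{\beta+1}e^{-\Theta(\sqrt{\log K})}$ inputs and $(\log K)^{2+o(1)}$ labels per input. A nearly optimal representation needs $\Theta(K^\beta)$ values. The MA-IB estimator meets all three requirements without bias correction.

These are worst-case results, and structural assumptions on the source can reduce the sizes. Two gaps remain: the constant multiplying $\sqrt{\log K}$, and the factor $(\log K)^{o(1)}$ in the label bound for general estimators.
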